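\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand\E{\mathbb E}
\newcommand\PR{\mathbb P}
\newcommand\reals{\mathbb R}
\newcommand\relu{\mathrm{relu}}
\newcommand\dist{\mathrm{dist}}
\newcommand\ind[1]{\mathbf 1\{#1\}}
\newcommand\ip[2]{\langle #1,#2\rangle}
\newcommand\va{\mathbf a}
\newcommand\vb{\mathbf b}
\newcommand\vg{\mathbf g}
\newcommand\vr{\mathbf r}
\newcommand\vu{\mathbf u}
\newcommand\vw{\mathbf w}
\newcommand\vx{\mathbf x}
\newcommand\vy{\mathbf y}
\newcommand\vs{\mathbf s}
\newcommand\vtheta{{\bm\theta}}
\newcommand\mA{\mathbf A}
\newcommand\mI{\mathbf I}
\newcommand\mSigma{{\bm\Sigma}}
\newcommand\setA{\mathcal A}
\newcommand\ball{\mathcal B}
\newcommand\setH{\mathcal H}

\begin{document}

\begin{center}
{\bf\LARGE Early Stopping in Two-Layer Networks:\\[.3em] A Short Proof of the Risk Bound}

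\vspace{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The test error of a neural network can fall, rise, and fall again during training. Heckel and Yilmaz explained this with a bound on the risk of a wide two-layer network that superposes one bias-variance tradeoff for each eigenvalue of a kernel matrix. In this paper, we give a short proof of that bound. It rests on two observations: i) the accumulated residuals of the network define a kernel predictor that is close to the network at all times, and whose norm can be read off its values on the training set, and ii) one symmetrization over $2n$ points bounds the risk of all kernel predictors at once, with the required constant. We obtain the bias and variance terms exactly as originally stated, simultaneously for all stopping times. The original width condition and remainder terms fail in certain parameter regimes. We correct them, and show with counterexamples that corrections are necessary.
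\end{abstract}

\section{Introduction}

A model trained with gradient descent fits the training data better with every iteration, but also becomes more complex. The stopping time balances these two effects. In the classical picture the resulting test error is U-shaped in time, but for deep networks it can descend twice~\cite{Nak20}.

Heckel and Yilmaz~\cite{HY20} attribute this epoch-wise double descent to different parts of a model being learned at different speeds. After a separate study of linear regression, they state their main result, which is the subject of this paper: the risk of a wide two-layer ReLU network, with both layers trained for $t$ iterations, is at most a bias term that decreases in $t$, plus a variance term that increases in $t$, plus a remainder. This is Theorem~2 of~\cite{HY20}, and its formal version is Theorem~3 there.

The original proof is long. It imports a theorem that couples a nonlinear least-squares problem to a linearized one, and constructs a reference Jacobian for that theorem by matrix concentration. It then tracks the movement of each neuron, bounds the Rademacher complexity of a class of nonlinear networks, and takes a union bound over the radius of that class. Here we show that none of these steps is needed.

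\subsection{Contributions}

\begin{itemize}
\item First, we reduce the network to a kernel predictor by following a single trajectory, that of the network itself. The reduction uses only scalar concentration and a geometric series.
\item Second, we prove a generalization bound for kernel predictors that gives the variance term with constant one, as stated in~\cite{HY20}. The textbook Rademacher bound would lose a factor $\sqrt2$, and a logarithm in the remainder through the union bound. (The proof in~\cite{HY20} omits the factor two and the confidence term of the Rademacher bound that it invokes.)
\item Third, we correct the statement. The width has to grow as $\omega^{-2}$ rather than $\omega^{-1}$ in the first-layer initialization scale $\omega$, and the remainder has to depend on the failure probability and on the size of the initialization. In all other parameters the width requirement improves, for example from $n^{10}$ to $n^5$.
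\end{itemize}

\subsection{Related works}

The bound of~\cite{HY20} descends from work of Arora et al.~\cite{Aro19a}, who train only the first layer and obtain the variance term at convergence with constant $\sqrt2$. Both papers work in the regime of the neural tangent kernel~\cite{JGH18}. From that literature we borrow the induction in which decaying residuals keep the iterates near the initialization~\cite{DZPS19,OS20}, and the way of counting activation changes in a Euclidean ball~\cite{JLT21}.

A second line of works compares a wide network with a kernel method at test points~\cite{Lee19,Aro19b}; summing a kernel error against the residuals is an idea from there. Closest to our reduction are Kuzborskij and Szepesv\'ari~\cite{KS22}, who transfer early stopping guarantees from kernel gradient descent to shallow ReLU networks with a fixed output layer, and Zhou et al.~\cite{Zho26}, who do so for smooth deep networks. Such transfers compare the network with a second trajectory and take a risk bound for that trajectory as input. We need no second trajectory, because our generalization bound holds for every kernel predictor.

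That bound combines known devices: the comparison of balanced and independent signs~\cite{BM02,TZB15}, a quadratic offset~\cite{LRS15}, and contraction one coordinate at a time~\cite{LT91}, which for the absolute value takes two lines. The only outside results in the proof are the textbook inequalities of Bernstein, Bonami, and Talagrand, which we state where they are used.

\section{Early-stopped two-layer networks}

We use the setup of~\cite{HY20}. Throughout, $c$, $C$, and $C_1$ denote positive numerical constants.

\paragraph{Network model:}
The network has $k$ hidden neurons and parameters $\vtheta=(\vw_j,v_j)_{j=1}^k$, with $\vw_j\in\reals^d$ and $v_j\in\reals$. It computes
\[
f_\vtheta(\vx)=\frac1{\sqrt k}\sum_{j=1}^k v_j\,\relu(\ip{\vw_j}{\vx}).
\]
Gradients are with respect to $\vtheta$, with the convention $\relu'(z)=\ind{z\ge0}$.

\paragraph{Data model and risk:}
The examples $(\vx_1,y_1),\dots,(\vx_n,y_n)$ are iid copies of a pair $(\vx,y)$ with $\|\vx\|_2=1$ and $|y|\le1$, and $\vy$ is the vector of labels. The risk is $R(f)=\E\,\ell(f(\vx),y)$, where $\ell$ takes values in $[0,1]$, is $1$-Lipschitz in its first argument, and has $\ell(y,y)=0$. In particular, $\ell(z,y)\le\min(1,|z-y|)$.

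\paragraph{Training:}
The initial weights are independent, with $\vw_{0,j}\sim\mathcal N(0,\omega^2\mI)$ and $v_{0,j}$ uniform on $\{-\nu,\nu\}$, where $\nu,\omega>0$. Write $f_t=f_{\vtheta_t}$, and let $\vr_t$ be the vector of residuals $r_{t,i}=f_t(\vx_i)-y_i$. Gradient descent on the squared loss with stepsize $\eta>0$ is
\begin{equation}\label{eq:gd}
\vtheta_{t+1}=\vtheta_t-\eta\sum_{i=1}^n r_{t,i}\nabla f_t(\vx_i).
\end{equation}

\subsection{Risk bound}

The bound is in terms of the kernel $K(\vx,\vx')=\E\ip{\nabla f_0(\vx)}{\nabla f_0(\vx')}$. For unit vectors at angle $\phi$, it equals $\nu^2K_1+\omega^2K_2$, where
\[
K_1=\frac{(\pi-\phi)\cos\phi}{2\pi},\qquad K_2=K_1+\frac{\sin\phi}{2\pi}
\]
are the kernels of the two layers. Let $\mSigma=\sum_{i=1}^n\sigma_i^2\vu_i\vu_i^T$ be the eigendecomposition of the Gram matrix of $K$ on the training inputs, with largest eigenvalue $\sigma_1^2$ and smallest eigenvalue $\alpha$. The bias and variance terms are
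\[
B_t=\sqrt{\frac1n\sum_{i=1}^n\ip{\vu_i}{\vy}^2(1-\eta\sigma_i^2)^{2t}},
\qquad
V_t=\sqrt{\frac1n\sum_{i=1}^n\ip{\vu_i}{\vy}^2\frac{(1-(1-\eta\sigma_i^2)^t)^2}{\sigma_i^2}}.
\]

\begin{theorem}\label{thm:main}
Let $\xi,\delta\in(0,1)$, and let the initialization scales satisfy $\nu+\omega\le1$ and $\nu\omega\le\xi/\sqrt{32\log(2n/\delta)}$. With probability at least $1-\delta$ over the data and the initialization, the following holds. If
\begin{equation}\label{eq:cond}
\alpha>0,\qquad \eta\le\frac1{\sigma_1^2},\qquad k\ge C\frac{n^5}{\alpha^5\xi^3\omega^2},
\end{equation}
then, for all $t\ge0$,
\begin{equation}\label{eq:main}
R(f_t)\le B_t+V_t+\frac{C\log(2/\delta)}{\sqrt n}+\frac{10\,\xi}{\sqrt\alpha}.
\end{equation}
\end{theorem}

The conditions~\eqref{eq:cond} appear inside the event because $\mSigma$ is random. Note that $K(\vx,\vx)=(\nu^2+\omega^2)/2\le1/2$, and hence $\alpha\le1/2$. The proof is in Appendix~\ref{sec:proof}.

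\paragraph{Comparison with the original statement:}
Theorem~3 of~\cite{HY20} makes the same assumptions on $\nu$ and $\omega$, and asserts that, with probability at least $1-\delta$,
\begin{equation}\label{eq:printed}
k\ge\Omega\left(\frac{n^{10}}{\alpha^{11}\xi^4\min(\nu,\omega)}\right)
\quad\text{implies}\quad
R(f_t)\le B_t+\tilde V_t+\frac1{\sqrt n}+O(\xi/\alpha).
\end{equation}
Here $\tilde V_t\ge V_t$ is defined like $V_t$, but with numerator $1-(1-\eta\sigma_i^2)^{2t}$. The stepsize condition is implicit there: the proof uses $\eta\le1/(100n(\nu+\omega)^2)$, which implies ours since $\sigma_1^2\le\operatorname{tr}\mSigma$. Theorem~2 of~\cite{HY20} takes $\xi=\alpha$ and asserts $R(f_t)\le B_t+V_t+O(1/\sqrt n)$.

Neither statement is true verbatim. Theorem~\ref{thm:main} is at least as strong as both, except in the following three places. Appendix~\ref{sec:examples} gives a counterexample to the original in each.
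\begin{enumerate}
\item[i)] \emph{Confidence.} The coefficient of $1/\sqrt n$ has to depend on $\delta$. Our term is $O(1/\sqrt n)$ for fixed $\delta$; we do not claim that its dependence on $\delta$ is optimal.
\item[ii)] \emph{Initialization.} The term in $\xi$ cannot be dropped at $\xi=\alpha$. The bound $B_t+V_t+O(1/\sqrt n)$ follows from~\eqref{eq:main} whenever $\xi\le\sqrt{\alpha/n}$.
\item[iii)] \emph{Width.} The width in~\eqref{eq:printed} implies ours whenever $\omega\ge\xi\alpha^6/n^5$. As $\omega\to0$ it becomes insufficient, and the order $\omega^{-2}$ is necessary.
\end{enumerate}

\paragraph{Intuition for the proof:}
While the parameters stay near the initialization, step $s$ adds approximately $-\eta\sum_i r_{s,i}K(\cdot,\vx_i)$ to the network. The residuals are summable, so the errors of this approximation are summable too, and $f_t$ stays close to a linear combination $g_t$ of the functions $K(\cdot,\vx_i)$. Such a combination is determined by its values on the training set, which are approximately $\vy-(\mI-\eta\mSigma)^t\vy$. This one vector yields both terms of the bound: $g_t$ has root mean squared training error about $B_t$, and norm about $\sqrt n\,V_t$.

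\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We state three lemmas, deduce the theorem from them, and then prove the lemmas. Let $\setH$ be the reproducing kernel Hilbert space of $K$, so that $g(\vx)=\ip{g}{K(\cdot,\vx)}_\setH$ for $g\in\setH$. Denote the root mean squared training error by
\[
\hat L(g)=\Big(\frac1n\sum_{i=1}^n(g(\vx_i)-y_i)^2\Big)^{1/2}.
\]

\paragraph{The kernel near the initialization:}
Let $\ball$ be the closed Euclidean ball of radius $M$ around $\vtheta_0$, and set
\[
\Delta(\vx,\vx')=\sup_{\vtheta,\vtheta'\in\ball}\big|\ip{\nabla f_\vtheta(\vx)}{\nabla f_{\vtheta'}(\vx')}-K(\vx,\vx')\big|.
\]

\begin{lemma}\label{lem:kernel}
Fix unit vectors $\vx,\vx'$, a radius $M>0$, and $\epsilon\in(0,1]$. If $k\ge C_1M^2/(\omega^2\epsilon^3)$, then $\PR[\Delta(\vx,\vx')>\epsilon]\le4e^{-ck\epsilon^2}$.
\end{lemma}

\paragraph{From the network to a kernel predictor:}
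For a training set with $\alpha>0$, we choose
\[
M=4n/\alpha,\qquad\epsilon=\xi/M.
\]
We call a unit vector $\vx$ \emph{good} if $|f_0(\vx)|\le\xi$ and $\Delta(\vx,\vx_i)\le\epsilon$ for all $i$. The next lemma is deterministic.

\begin{lemma}\label{lem:dynamics}
Suppose that $\eta\le1/\sigma_1^2$ and that $\vx_1,\dots,\vx_n$ are good. Then for every $t$ there is a $g_t\in\setH$ with $|f_t(\vx)-g_t(\vx)|\le2\xi$ at all good $\vx$, and
\[
\hat L(g_t)\le B_t+4\xi,\qquad \frac{\|g_t\|_\setH}{\sqrt n}\le V_t+\frac{4\xi}{\sqrt\alpha}.
\]
\end{lemma}

\paragraph{Risk of kernel predictors:}
The only property of the kernel needed for the last lemma is $K(\vx,\vx)\le1/2$.

\begin{lemma}\label{lem:gen}
With probability at least $1-\delta/2$ over the training set, every $g\in\setH$ satisfies
\[
R(g)\le\hat L(g)+\frac{\|g\|_\setH}{\sqrt n}+\frac{17\log(2592/\delta)}{\sqrt n}.
\]
\end{lemma}

\paragraph{Concluding the proof:}
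Since $R\le1$, we may assume that $\log(2/\delta)\le\sqrt n$. Condition on a training set that satisfies~\eqref{eq:cond}, and fix a unit vector $\vx$. With $z\sim\mathcal N(0,\omega^2)$, we have for all real $\lambda$ that
\[
\E e^{\lambda f_0(\vx)}=\big(\E\cosh(\lambda\nu\,\relu(z)/\sqrt k)\big)^k\le\big(\E\cosh(\lambda\nu z/\sqrt k)\big)^k=e^{\lambda^2\nu^2\omega^2/2}.
\]
Hence $\PR[|f_0(\vx)|>\xi]\le2e^{-\xi^2/(2\nu^2\omega^2)}\le2(\delta/2n)^{16}$. Next, $M^2/\epsilon^3=(4n/\alpha)^5/\xi^3$, so Lemma~\ref{lem:kernel} applies by~\eqref{eq:cond} if $C$ is large. Condition~\eqref{eq:cond} also gives $k\epsilon^2\ge Cn/16$. For large $C$, therefore,
\[
\PR[\vx\text{ is not good}]\le2(\delta/2n)^{16}+4ne^{-cCn/16}\le\frac{\delta}{4n}.
\]
By a union bound, all training inputs are good except with probability $\delta/4$. By Fubini's theorem and Markov's inequality, the inputs that are not good have mass at most $1/n$ under the data distribution, again except with probability $\delta/4$. Outside these two events, Lemma~\ref{lem:dynamics} applies, and since the loss is $1$-Lipschitz with values in $[0,1]$,
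\[
R(f_t)\le R(g_t)+2\xi+1/n\qquad\text{for all }t.
\]
Bounding $R(g_t)$ with Lemma~\ref{lem:gen}, and using $6\xi+4\xi/\sqrt\alpha\le10\xi/\sqrt\alpha$, gives~\eqref{eq:main}. The total failure probability is at most $\delta$. \qed

\subsection{Proof of Lemma~\ref{lem:kernel} (the kernel near the initialization)}

The inner product $\ip{\nabla f_\vtheta(\vx)}{\nabla f_{\vtheta'}(\vx')}$ is the average over the neurons $j$ of
\[
h_j=v_jv_j'\ip{\vx}{\vx'}\,\ind{\ip{\vw_j}{\vx}\ge0}\,\ind{\ip{\vw_j'}{\vx'}\ge0}+\relu(\ip{\vw_j}{\vx})\,\relu(\ip{\vw_j'}{\vx'}).
\]
Its value $h_j^0$ at $\vtheta=\vtheta'=\vtheta_0$ has mean $K(\vx,\vx')$. Let $z_j=\ip{\vw_{0,j}}{\vx}$ and $z_j'=\ip{\vw_{0,j}}{\vx'}$. Let $D_j$ be the larger of the distances of $(\vw_j,v_j)$ and $(\vw_j',v_j')$ from $(\vw_{0,j},v_{0,j})$, so that $\sum_jD_j^2\le2M^2$. An indicator can change only if its initial argument is within $D_j$ of zero. Thus
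\[
|h_j-h_j^0|\le D_j(2+|z_j|+|z_j'|)+2D_j^2+\ind{|z_j|\le D_j}+\ind{|z_j'|\le D_j}.
\]
Put $\tau=\epsilon\omega/24\le1$. The inequalities $Da\le\tau^2a^2/4+D^2/\tau^2$ and $\ind{|z|\le D}\le\ind{|z|\le\tau}+D^2/\tau^2$ bound the right-hand side by $U_j+5D_j^2/\tau^2$, where
\[
U_j=\frac{\tau^2}4(2+|z_j|+|z_j'|)^2+\ind{|z_j|\le\tau}+\ind{|z_j'|\le\tau}
\]
depends only on the initialization. It follows that
\begin{equation}\label{eq:delta}
\Delta(\vx,\vx')\le\Big|\frac1k\sum_jh_j^0-K(\vx,\vx')\Big|+\frac1k\sum_jU_j+\frac{10M^2}{k\tau^2}.
\end{equation}
The last term is at most $\epsilon/4$ for $C_1=40\cdot24^2$. Since $z_j,z_j'\sim\mathcal N(0,\omega^2)$ and $\omega\le1$, we have $\E U_j\le4\tau^2+2\tau/\omega\le\epsilon/4$. Both $|h_j^0|$ and $U_j$ are at most $5+z_j^2+z_j'^2$, so their sub-exponential norms are bounded by a numerical constant. By Bernstein's inequality~\cite[Sec.~2.8]{Ver18}, an average of $k$ such iid variables is within $\epsilon/4$ of its mean except with probability $2e^{-ck\epsilon^2}$. Applying this to the two averages in~\eqref{eq:delta} proves the lemma. \qed

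\subsection{Proof of Lemma~\ref{lem:dynamics} (from the network to a kernel predictor)}

Write $\mA=\mI-\eta\mSigma$, so that $\|\mA\|=1-\eta\alpha$.

\paragraph{One step:}
Suppose that $\vtheta_s,\vtheta_{s+1}\in\ball$ and that $\vx$ is good. On the segment between the two iterates, each $\ip{\vw_j}{\vx}$ vanishes either identically or at most once, so the chain rule holds at all but finitely many points. Integrating $\ip{\nabla f_\vtheta(\vx)}{\vtheta_{s+1}-\vtheta_s}$ along the segment and inserting~\eqref{eq:gd} gives
\begin{equation}\label{eq:step}
\Big|f_{s+1}(\vx)-f_s(\vx)+\eta\sum_{i=1}^nr_{s,i}K(\vx,\vx_i)\Big|\le\epsilon\eta\|\vr_s\|_1.
\end{equation}
On the training inputs, and with $n\epsilon\le\alpha/2$, this reads
\begin{equation}\label{eq:res}
\vr_{s+1}=\mA\vr_s+\vb_s,\qquad\|\vb_s\|_2\le\sqrt n\,\epsilon\eta\|\vr_s\|_1\le\frac{\eta\alpha}2\|\vr_s\|_2.
\end{equation}

\paragraph{The iterates stay in the ball:}
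Suppose that $\vtheta_0,\dots,\vtheta_t\in\ball$. By~\eqref{eq:res} and $\|\vr_0\|_2\le2\sqrt n$, we have $\|\vr_s\|_2\le2\sqrt n(1-\eta\alpha/2)^s$ for $s\le t$. Therefore
\begin{equation}\label{eq:sum}
\eta\sum_{s\le t}\|\vr_s\|_1\le\frac{4n}\alpha=M.
\end{equation}
On $\ball$ we have $\|\nabla f_\vtheta(\vx_i)\|_2^2\le1/2+\epsilon\le1$, so~\eqref{eq:gd} and~\eqref{eq:sum} give $\vtheta_{t+1}\in\ball$. By induction, \eqref{eq:step}--\eqref{eq:sum} hold at all times.

\paragraph{The kernel predictor:}
Define
\[
g_t=-\eta\sum_{s<t}\sum_{i=1}^nr_{s,i}K(\cdot,\vx_i).
\]
Summing~\eqref{eq:step} gives $|f_t(\vx)-g_t(\vx)|\le|f_0(\vx)|+\epsilon M\le2\xi$ for good $\vx$. Unrolling~\eqref{eq:res} gives
\[
\|\vr_t+\mA^t\vy\|_2\le\|\vr_0+\vy\|_2+\sum_{s<t}\|\vb_s\|_2\le\xi\sqrt n+\epsilon M\sqrt n=2\xi\sqrt n.
\]
Together, these show that the vector $\vg_t$ of the values $g_t(\vx_i)$ obeys
\[
\|\vg_t-(\mI-\mA^t)\vy\|_2\le4\xi\sqrt n.
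\]
Since $g_t$ lies in the span of the $K(\cdot,\vx_i)$, its norm is $\|g_t\|_\setH=\|\mSigma^{-1/2}\vg_t\|_2$. The two remaining claims follow, because $\sqrt n\,B_t=\|\mA^t\vy\|_2$ and $\sqrt n\,V_t=\|\mSigma^{-1/2}(\mI-\mA^t)\vy\|_2$. \qed

\subsection{Proof of Lemma~\ref{lem:gen} (risk of kernel predictors)}

We use two standard facts about a vector $\vs$ of independent uniform signs.
\begin{itemize}
\item \emph{Bonami's inequality}~\cite[Sec.~9.1]{OD14}: every polynomial $X$ of degree at most two in $\vs$ satisfies $\E X^4\le81(\E X^2)^2$. Consequently, $\E X=0$ implies $\PR[X\le0]\ge1/324$. Indeed, if $X\not\equiv0$, normalize so that $\E X^2=1$. Then H\"older's inequality gives $\E|X|\ge1/9$, while $\E|X|=2\,\E\max(-X,0)\le2\,\PR[X\le0]^{1/2}$.
\item \emph{Talagrand's inequality}~\cite[Thm.~4.1.1]{Tal95}: for every closed convex set $\setA$, the Euclidean distance to $\setA$ satisfies $\E\exp(\dist(\vs,\setA)^2/16)\le1/\PR[\vs\in\setA]$.
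\end{itemize}

The claim is trivial unless $\|g\|_\setH\le\sqrt n$ and $\hat L(g)\le1$. All suprema below are over the ball $\|g\|_\setH\le\sqrt n$. Write $e=g(\vx)-y$ and $e_i=g(\vx_i)-y_i$, put $\gamma=1/(4\sqrt n)$, and define
\[
Z=\sup_g\Big\{n\,\E\big[|e|-\gamma e^2\big]-\sum_{i=1}^n\big(|e_i|+\gamma e_i^2\big)-\sqrt n\|g\|_\setH\Big\}.
\]
On this ball $|e|\le2\sqrt n$, and $u-\gamma u^2$ is increasing on $[0,2\sqrt n]$. Hence $\min(1,|e|)\le|e|-\gamma e^2+\gamma$, and every $g$ in the ball with $\hat L(g)\le1$ satisfies
\[
R(g)\le\hat L(g)+\frac{\|g\|_\setH}{\sqrt n}+2\gamma+\frac Zn.
\]
By Markov's inequality, it suffices to show that $\E\Phi(Z)\le1296$ for $\Phi(u)=\exp(u/(16\sqrt n))$.

\paragraph{Symmetrization over $2n$ points:}
Draw $2n$ iid examples and $2n$ independent signs, and let
\[
Z'=\sup_g\Big\{\sum_{i=1}^{2n}\big(s_i|e_i|-\gamma e_i^2\big)-\sqrt n\|g\|_\setH\Big\}.
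\]
If exactly $n$ signs are positive, then Jensen's inequality over the examples with a positive sign gives $\E[\Phi(Z')\mid\vs]\ge\E\Phi(Z)$. Since $Z'$ is nondecreasing in each sign, the same holds whenever at least $n$ signs are positive. This has probability at least $1/2$, so $\E\Phi(Z)\le2\,\E\Phi(Z')$.

\paragraph{Removing the absolute values:}
For any bounded function $F$ of $g$, the numbers $S_\pm=\sup_g(F\pm e_i)$ satisfy
\[
\sup_g(F+|e_i|)=\max(S_+,S_-),\qquad\sup_g(F-|e_i|)\le\min(S_+,S_-).
\]
Conditioning on everything except $s_i$, we see that replacing $s_i|e_i|$ by $s_ie_i$ can only increase the expectation of $\Phi$. Doing so for each $i$ in turn gives $\E\Phi(Z')\le\E\Phi(Z'')$, where
\[
Z''=\sup_g\Big\{\sum_{i=1}^{2n}\big(s_ie_i-\gamma e_i^2\big)-\sqrt n\|g\|_\setH\Big\}.
\]

\paragraph{Completing the square:}
Condition on the examples, and consider the closed convex set
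\[
\setA=\Big\{\va\in\reals^{2n}\colon\ \Big\|\sum_ia_iK(\cdot,\vx_i)\Big\|_\setH^2\le n,\ \ \sum_ia_iy_i\ge0\Big\}.
\]
At $\va=\vs$, the squared norm is a quadratic polynomial with mean $\sum_iK(\vx_i,\vx_i)\le n$, and it is invariant under $\vs\mapsto-\vs$. By the first fact, $\PR[\vs\in\setA]\ge1/648$. Every $\va\in\setA$ satisfies $\sum_ia_ie_i\le\sqrt n\|g\|_\setH$ for all $g$. Taking for $\va$ the point of $\setA$ nearest to $\vs$, we get
\[
Z''\le\sup_g\sum_{i=1}^{2n}\big((s_i-a_i)e_i-\gamma e_i^2\big)\le\frac{\|\vs-\va\|_2^2}{4\gamma}=\sqrt n\,\dist(\vs,\setA)^2.
\]
By the second fact, $\E\Phi(Z'')\le648$. Hence $\E\Phi(Z)\le1296$. \qed

\section{Counterexamples to the uncorrected statements}\label{sec:examples}

This appendix justifies the three corrections and is not used in the proof. In all examples $\ell(z,y)=\min(1,|z-y|)$, $\nu=1/2$, and $\eta=1/(100n)$. In each, the original assumptions hold and the original conclusion fails on an event of probability greater than $\delta$.

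\paragraph{i) Confidence:}
Let $\vx$ be uniform on the standard basis of $\reals^d$ with $d=n^2$. With probability at least $1/2$ the training inputs are distinct. The Gram matrix of $K_1$ is then $\mI/2$, so $\alpha\ge1/8$. Let $y$ be uniform on $\{0,1\}$ and independent of $\vx$, so that every predictor has risk at least $1/2$. Take $n=16$ and $\delta=2^{-18}$. With probability at least $2^{-17}$, the inputs are distinct and all labels are zero. The bound in~\eqref{eq:printed} is then $1/4+O(\xi)$, which is below $1/2$ for small $\xi$. The assumptions are met by taking $\omega$ small and then $k$ large.

\paragraph{ii) Initialization:}
Take the same inputs, $y=0$, and $t=0$, so that $B_t=V_t=0$. The choice $\omega=1/(4\sqrt{32\log(2n/\delta)})$ is allowed for $\xi=\alpha$ when the inputs are distinct. As $k\to\infty$, $f_0(\vx)$ tends in law to $\mathcal N(0,\omega^2/8)$. For large $k$ we thus have $\E R(f_0)\ge c\omega$, while $\E R(f_0)^2\le\omega^2/8$. By the Paley--Zygmund inequality, $R(f_0)\ge c\omega/2$ with probability at least $2c^2$, independently of the data. For fixed $\delta<c^2$, this lower bound has order $1/\sqrt{\log n}$, which contradicts the remainder $O(1/\sqrt n)$ in Theorem~2 of~\cite{HY20}.

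\paragraph{iii) Width:}
Let $\vx$ be uniform on an arc of length $\pi/8$ of the unit circle, and take $y=1$, $t=1$, and $\delta=1/2$. Put $q=\eta\nu^2n=1/400$. All entries of $\mSigma$ lie in $[3\nu^2/8,1/2]$, so $B_1\le1-3q/8$. Moreover, $\tilde V_1\le\sqrt{2\eta}\le1/\sqrt n$. The Gram matrix of $K_1$ is positive definite when no two inputs are parallel~\cite[Thm.~3.1]{DZPS19}. So with probability at least $3/4$, $\alpha$ exceeds a positive number that depends only on $n$. Fix $n$ large and then $\xi$ small, such that on this event the bound in~\eqref{eq:printed} is at most $1-5q/16$.

Now let $\omega\to0$ with $k=\lceil\omega^{-3/2}\rceil$. The assumptions of~\eqref{eq:printed} eventually hold on the event above. The quantity $m=k^{-1/2}\sum_j\|\vw_{0,j}\|_2$ has mean at most $\omega\sqrt{2k}$, and thus tends to zero in probability. We have $|f_0|\le m$ on the unit circle, and the first step moves each $v_j$ by at most $\eta n(1+m)m=o(1)$. The neurons with $v_{0,j}<0$ therefore contribute at most zero to $f_1$. Inserting the update of $\vw_j$ for the other neurons gives, uniformly in $\vx$ and in probability,
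\[
f_1(\vx)\le o(1)+(1+o(1))\frac{\eta\nu^2}k\sum_{i=1}^n\sum_{j=1}^k\ind{v_{0,j}>0,\ \ip{\vw_{0,j}}{\vx_i}\ge0}=\frac q4+o(1).
\]
Hence $R(f_1)\ge1-q/4-o(1)$, which exceeds $1-5q/16$. This computation uses only that $k\to\infty$ and $k\omega^2\to0$, so no width requirement of order $o(\omega^{-2})$ suffices.

\end{document}
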